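# Minimal Price Signals for Exact Coordination of Distributed Energy Resources

Claude

*Autonomous unpublished manuscript*

**Abstract—** A price does not determine the schedule of a storage device that has no operating cost. We determine how much must be broadcast over $T\ge2$ periods so that every device, using only its own data, follows an optimal dispatch. The model is a single bus with ramp-limited generators, strictly convex quadratic generation costs, and the usual convex description of lossy storage. If the fleet has up to $M$ distinct private round-trip efficiencies, then $T+\min\{M,T-1\}$ real numbers are necessary and sufficient among countably piecewise Lipschitz response rules, for any number of devices. We also give a formula for every semialgebraic class of polyhedral devices that contains the generators. For semialgebraic convex devices, the worst case is exactly $T(T+1)/2+1$. When the efficiencies come from a public finite list, a Lipschitz rule on $T$ numbers makes a single consensus and gradient iteration converge to an exact optimum. When they are arbitrary, no exact continuous rule, in any dimension, makes every balancing signal optimal. Finally, for normalized fleets, fixed $T$, and unrestricted rules, accuracy $\epsilon$ takes $d\log_2(1/\epsilon)+O(1)$ bits. Here $d=T$ for listed efficiencies, $d=2T-1$ for arbitrary efficiencies, and $d=2T$ for arbitrary convex devices.

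**Note to Practitioners—** Batteries are often indifferent among many schedules at the optimal price, although only some of those schedules balance the system. This paper quantifies the extra signal that is needed. If the round-trip efficiencies in service are published, one number per period is enough, and capacities, limits, and states of charge need not be published. Otherwise, in the worst case, an operator must send almost two numbers per period, or one number with about twice as many digits. Line limits and uncertainty are not modeled.

**Index Terms—** Consensus and gradient algorithm, distributed coordination, energy storage, informational efficiency, price signals.

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $T$, $D$ | Number of periods ($T\ge 2$) and demand vector. |
| $K_\theta$, $C_\theta$ | Feasible injections and cost of device $\theta$. |
| $\rho_\theta$ | Rating of device $\theta$, equal to $\max_{p\in K_\theta}\Vert p\Vert$. |
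| $F_\theta(\lambda)$ | Best responses of device $\theta$ to the price $\lambda$. |
| $\eta$ | Round-trip efficiency. |
| $z$, $r(\theta,z)$ | Common signal and response of device $\theta$. |
| $d(\mathcal C)$ | Signal dimension of the device class $\mathcal C$. |

## I. INTRODUCTION

Prices are attractive for coordinating distributed energy resources (DERs) because their size does not grow with the fleet. The agents agree on one number per period, and each then chooses its own schedule. This works for generators with strictly convex costs, but it fails for storage. A storage device has no fuel cost, and an optimal price need not determine its dispatch [3]. The same difficulty has been known in linear decomposition since the 1960s [4], [5].

Two remedies are in use. The authors of [2] give storage a quadratic cost, as in the price schedules of [6]. Responses become unique, but the optimum generally moves. The authors of [1] keep storage free of cost, model its losses, and run two consensus and gradient iterations. The first finds the price. Given the exact result of the first, the second finds another vector that resolves the ties. Their solution is exact and uses $2T$ numbers. This raises a basic question: is the second vector an artifact of the algorithm, or does storage require it?

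The theory of informational efficiency [7], [8] bounds the dimension of messages, but those messages contain the trade of every agent. The authors of [9] count the bits of a common broadcast and obtain upper bounds for separable convex programs from rounded multipliers of a regularized problem. One-way price updates for power networks are studied in [10]. To our knowledge, the minimal size of a common signal was not known, either for storage or for convex devices in general.

This paper determines that size.

1. Theorem 1 gives a formula for semialgebraic classes of polyhedral devices. In the model of [1], each private efficiency adds exactly one dimension, up to a total of $2T-1$ (Corollary 1). For arbitrary efficiencies, the signal of [1] is thus within one number of optimal.
2. For generators and cost-free polytopes, $T$ numbers suffice if and only if the polytopes have finitely many edge directions. This is also the exact condition for a continuous rule under which balance certifies optimality (Theorem 2). Under this condition, a single iteration replaces the two stages of [1] (Theorem 3).
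3. For semialgebraic convex devices, the worst-case dimension is quadratic in the horizon (Theorem 4).
4. For normalized fleets, we find the number of bits needed for accuracy $\epsilon$, up to an additive constant and with no restriction on the rules (Theorem 5).

The dimension bounds concern schemes in which a schedule depends on local data and one common signal. They do not apply to methods that also retain private iterates, such as [11]. The bit bounds apply to every deterministic protocol with a common downlink. Besides the dimension counting of [7], [8], our tools include exact regularization [12], zonotopes of edge directions [13], Minty's parametrization [14], and facial reduction [15].

Section II collects background, and Section III defines coordination schemes. Section IV presents the results, Section V gives examples, and Section VI concludes. The two longer proofs are in the appendices.

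## II. PRELIMINARIES

Norms are Euclidean unless marked otherwise. We write $\Pi_K$ for projection onto $K$, $e_t$ for a unit coordinate vector, and $\operatorname{sat}(x)=\max\{-1,\min\{1,x\}\}$.

We use the following facts about semialgebraic sets [16].

- Sets defined by first-order formulas in semialgebraic data are semialgebraic.
- Semialgebraic families of nonempty sets have semialgebraic selections.
- Semialgebraic dimension equals Hausdorff dimension. If all fibers of a map have dimension $j$, the domain has dimension $j$ more than the image.
- A semialgebraic set of dimension $d$ injects semialgebraically into $\mathbb R^d$. A countable one is finite.

A map is *regular* if its domain is a countable union of sets on each of which it is Lipschitz. Regular maps may be discontinuous. They are closed under composition and do not increase Hausdorff dimension. Semialgebraic maps are regular, by $C^1$ cell decomposition.

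We also use the existence of multipliers for convex quadratic programs and the polyhedrality of their solution sets [17].

## III. PROBLEM FORMULATION

A *device* $\theta$ consists of a nonempty compact convex set $K_\theta\subset\mathbb R^T$ and a continuous convex cost $C_\theta$ on that set. Devices with $K_\theta=\{0\}$ are ignored. For a fleet $\theta_1,\dots,\theta_n$ and a demand $D$, the coordination problem is

$$\min\ \sum_{i=1}^n C_i(p_i)\quad\text{s.t.}\quad\sum_{i=1}^n p_i=D,\quad p_i\in K_i. \tag{1}$$

Let $F_\theta(\lambda)$ be the set of maximizers of the profit $\lambda\cdot p-C_\theta(p)$ over $K_\theta$. The *regret* of a schedule is the maximum profit minus its profit. A price is *optimal* if some balanced dispatch consists of best responses to it. Given an optimal price, the solutions of (1) are exactly the balanced dispatches of best responses to that price.

A device is *polyhedral* if its injection is a linear function, and its cost a convex quadratic function, of internal variables in a polytope. Here $C_\theta(p)$ is the least cost of producing $p$. Such a device has polytopes as best-response sets, and every feasible instance of polyhedral devices has an optimal price.

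The following two types come from problem $\mathbf P'$ of [1].

- A *generator* has cost $\sum_t(ap_t^2+bp_t+c)$ with $a>0$, output limits, and ramp limits. Its best response is unique and is Lipschitz in $\lambda$ with constant $1/(2a)$.
- A *storage device* has zero cost and satisfies
$$p_t=p_t^+-p_t^-,\qquad E_t=E_{t-1}+\eta p_t^--p_t^+. \tag{2}$$
Here $p_t^\pm\ge0$ and $E_t$ have interval bounds, and $E_0=E_T$ is given. The round-trip efficiency is $\eta=\eta^+\eta^-\in(0,1]$. Energy has been rescaled by $\eta^+/\Delta T$.

Model (2) does not forbid simultaneous charging and discharging. Our constructions solve this convex model. Remark 1 discusses the physical one.

Two kinds of generators without binding ramp limits serve as probes. The generator $G_0$ has $K=[0,1]^T$ and $C=\|p\|^2/2$, and answers $\lambda\in(0,1)^T$ with $\lambda$. For $R=1,2,\dots$, the generator $G_R$ has $K=[0,2R]^T$ and $C=\|p-R\mathbf 1\|^2/2$, and answers $\lambda\in(-R,R)^T$ with $\lambda+R\mathbf 1$. An interior output of a probe is a best response to exactly one price.

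### A. Coordination Schemes

A *class* $\mathcal C$ is a semialgebraic family of devices. That is, $\theta$ ranges over a set of finite-dimensional parameters, and $\{(\theta,p,C_\theta(p)):p\in K_\theta\}$ is semialgebraic. Every class is assumed to contain all generators.

A *scheme* consists of a signal set $Z\subseteq\mathbb R^d$ and a response rule $r(\theta,z)\in K_\theta$, both fixed before the fleet is known. The scheme is

- *exact* if every feasible instance has a signal $z$ for which $(r(\theta_i,z))_i$ solves (1);
- *sound* if, for every fleet and signal, the responses are optimal for the demand equal to their sum;
- *regular* if $r$ is a regular function of $(\theta,z)$.

Soundness is what allows an iteration to recognize optimality from power balance alone.

The *signal dimension* $d(\mathcal C)$ is the least $d$ for which an exact regular scheme exists. The same definition applies to a restricted set of fleets. Some regularity is needed, since the digits of one real number can encode any signal.

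### B. Best Responses of Storage

Let $\mathcal U_\eta$ consist of the nonzero vectors $e_s-e_t$ and $e_s-\eta e_t$, with $1\le s,t\le T$, scaled to unit length.

**Lemma 1:** For a storage device of efficiency $\eta$, differences of best responses to $\lambda$ lie in $\operatorname{span}(\mathcal U_\eta\cap\lambda^\perp)$. Every edge of $K_\theta$ is parallel to a vector in $\mathcal U_\eta$.

*Proof:* Let $v_t$ be optimal multipliers of the energy equations in (2). By complementary slackness, two best responses can differ in $p_t^+$ only if $\lambda_t=v_t$, in $p_t^-$ only if $\lambda_t=\eta v_t$, and in $E_t$ only if $v_t=v_{t+1}$.

Consider a maximal interval on which $v_t$ has a constant value $v$. The energies agree at both ends, so $\sum_t(\Delta p_t^+-\eta\Delta p_t^-)=0$ on this interval. The difference of the injections there is

$$\sum_t\big[\Delta p_t^+\,e_t+(-\eta\Delta p_t^-)\,e_t/\eta\big].$$

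Its coefficients sum to zero, and every vector with a nonzero coefficient has inner product $v$ with $\lambda$. It therefore lies in the span of the pairwise differences of these vectors. This proves the first claim.

The prices that expose a given edge form a relatively open cone of dimension $T-1$. Choose one that is orthogonal to no vector of $\mathcal U_\eta$ except those parallel to the edge, and apply the first claim. ∎

For $1<g<2$ and $\sigma>0$, let $B(g,\sigma)$ be the storage device with

$$\eta=1/g,\quad 0\le p_t^+\le\sigma,\quad 0\le p_t^-\le2T\sigma,\quad 0\le E_t\le T\sigma,\quad E_0=E_T=0.$$

**Lemma 2:** Let $0<\lambda_1<\dots<\lambda_T$. The best responses of $B(g,\sigma)$ charge only in period 1. In period $t$, they discharge $\sigma$ if $\lambda_t>g\lambda_1$, nothing if $\lambda_t<g\lambda_1$, and any amount in $[0,\sigma]$ if $\lambda_t=g\lambda_1$. In the last case they form a translate of the segment $[0,\sigma](e_t-ge_1)$. For each $t$, every feasible schedule has regret at least

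$$\sigma\max\{\lambda_t-g\lambda_1,0\}-(\lambda_t-g\lambda_1)p_t^+. \tag{3}$$

*Proof:* Since $\sum_tp_t^-=g\sum_tp_t^+$,

$$\lambda\cdot p=\sum_t(\lambda_t-g\lambda_1)p_t^+-\sum_t(\lambda_t-\lambda_1)p_t^-.$$

The schedules described are feasible, and they are exactly the feasible schedules that maximize every term. Expression (3) is the loss in one term. ∎

## IV. MINIMAL COORDINATION SIGNALS

### A. A Formula for the Signal Dimension

Define the *indifference space* of a class at the price $\lambda$ by

$$I(\lambda)=\operatorname{span}\{p-\tilde p:\ p,\tilde p\in F_\theta(\lambda),\ \theta\in\mathcal C\}.$$

The set $\mathcal T=\{(\lambda,\nu):\nu\in I(\lambda)\}$ is semialgebraic.

**Theorem 1:** For every class of polyhedral devices,

$$d(\mathcal C)=\dim\mathcal T=\max_j\big(j+\dim\{\lambda:\dim I(\lambda)=j\}\big), \tag{4}$$

where empty sets are omitted. A sound semialgebraic scheme attains this dimension.

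The lower bound rests on decoding the signal one device at a time.

**Lemma 3:** Let $U$ be a semialgebraic set of prices at which a fixed probe $G$ has interior output. Let $\theta_1(\lambda),\dots,\theta_j(\lambda)$ depend semialgebraically on $\lambda\in U$. Suppose that $S(\lambda)=\sum_lF_{\theta_l(\lambda)}(\lambda)$ always has dimension at least $j$. Then a regular scheme that is exact for the fleets $(G,\theta_1(\lambda),\dots,\theta_j(\lambda))$ has $d\ge\dim U+j$.

*Proof:* Write the probe's best response as $\lambda+p^0$. For $\lambda\in U$ and $s\in S(\lambda)$, take $D=\lambda+p^0+s$. Then $\lambda$ is an optimal price, so a signal that solves this instance satisfies

$$\lambda=r(G,z)-p^0,\qquad s=\sum_lr(\theta_l(\lambda),z).$$

Substituting the first equation into the second defines a regular map on a subset of $Z$. Its image contains $\{(\lambda,s):\lambda\in U,\ s\in S(\lambda)\}$, which has dimension at least $\dim U+j$. ∎

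*Proof of Theorem 1:* For the upper bound, use the signals $\mathcal T$ and the rule

$$r(\theta,(\lambda,\nu))=\Pi_{F_\theta(\lambda)}(\nu). \tag{5}$$

Up to scaling, this is the rule implemented by the two stages of [1]. It is semialgebraic, and it is sound because all responses are best responses to one price.

Given a feasible instance, choose an optimal price $\lambda$. Minimize $\frac12\sum_i\|p_i\|^2$ subject to $p_i\in F_i(\lambda)$ and $\sum_ip_i=D$. A multiplier $\nu$ of the balance equation gives $p_i=\Pi_{F_i(\lambda)}(\nu)$. These projections do not change if $\nu$ is projected onto a subspace containing the directions of all the $F_i(\lambda)$. We may therefore take $\nu\in I(\lambda)$. Finally, inject $\mathcal T$ into $\mathbb R^{\dim\mathcal T}$.

For the lower bound, let $j$ attain the maximum in (4). Take a bounded semialgebraic subset $U$ of $\{\lambda:\dim I(\lambda)=j\}$ of the same dimension. For each $\lambda\in U$, select semialgebraically $j$ devices, with repetition allowed, whose best-response sets contain segments with independent directions. Apply Lemma 3 with $G=G_R$ and $R$ large. ∎

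**Corollary 1:** Fix a finite public set $H$ of efficiencies and an integer $M\ge0$. Consider all fleets of generators and storage devices with at most $M$ distinct efficiencies outside $H$. Their signal dimension is

$$T+\min\{M,T-1\}.$$

*Proof:* Use rule (5). For a fleet with efficiencies in $H\cup\{\eta_1,\dots,\eta_M\}$, Lemma 1 lets us take $\nu$ in

$$V=\operatorname{span}\Big(\lambda^\perp\cap\bigcup_{\eta\in H\cup\{\eta_1,\dots,\eta_M\}}\mathcal U_\eta\Big).$$

For fixed $\eta_1,\dots,\eta_M$, only finitely many subspaces $V$ occur, and $(\lambda,\nu)\in V^\perp\times V$. These pairs form a set of dimension at most $T$. As the efficiencies vary, they form a semialgebraic set of dimension at most $T+M$. They also lie in the hypersurface $\lambda\cdot\nu=0$, which has dimension $2T-1$.

Conversely, let $j=\min\{M,T-1\}$ and

$$U=\{\lambda:\ 0<\lambda_1<\dots<\lambda_T<\min\{1,2\lambda_1\}\}.$$

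Take $\theta_l(\lambda)=B(\lambda_{l+1}/\lambda_1,1)$ for $l\le j$. By Lemma 2, their best-response sets have the independent directions $e_{l+1}-(\lambda_{l+1}/\lambda_1)e_1$. Apply Lemma 3 with $G=G_0$. ∎

### B. Coordination with One Vector

Rule (5) is discontinuous in $\lambda$. The next result determines when this can be avoided.

**Theorem 2:** Let $\mathcal C$ consist of the generators and a semialgebraic family of cost-free devices whose feasible sets are polytopes. The following are equivalent.

1. The edges of these polytopes have only finitely many directions.
2. $d(\mathcal C)=T$.
3. For some $d$, there is an exact and sound scheme whose responses are continuous in $z$.
4. There is an exact, sound, and regular scheme with $Z=\mathbb R^T$ whose responses are Lipschitz in $z$.

By Lemma 1, all four statements hold for storage with efficiencies in a finite list. By Lemma 2, all four fail when efficiencies are arbitrary.

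We first construct the scheme in statement 4. It widens every price hyperplane on which ties can occur into a band, and lets the position within the band resolve the tie.

Let $\mathcal U$ be a finite set of unit vectors containing a vector parallel to every edge. Define

$$\mathcal W=\sum_{u\in\mathcal U}[-u,u],\qquad h(\nu)=\sum_{u\in\mathcal U}\int_0^{u\cdot\nu}\operatorname{sat}(x)\,dx.$$

Decode a signal $z\in\mathbb R^T$ by

$$w(z)=\Pi_{\mathcal W}(z),\qquad\lambda(z)=z-w(z),\qquad\nabla h(\nu)=w(z), \tag{6}$$

where $\nu$ is any solution of the last equation. The responses are

$$r(\theta,z)=\begin{cases}\text{the best response to }\lambda(z),&\text{for a generator},\\ \Pi_{K_\theta}(2\rho_\theta\nu),&\text{for a cost-free device}.\end{cases} \tag{7}$$

Decoding takes two convex quadratic programs that involve only $\mathcal U$.

For a feasible instance, let $p^*$ be the unique optimal dispatch that minimizes $\sum_i\|p_i\|^2/\rho_i$ over the cost-free devices.

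**Lemma 4:** Rule (7) has the following properties.

(a) It is well defined and semialgebraic. A cost-free response is Lipschitz in $z$ with constant $c_{\mathcal U}\rho_\theta$, where $c_{\mathcal U}$ depends only on $\mathcal U$.

(b) Every response is a best response to $\lambda(z)$.

(c) For every optimal price $\lambda^*$, some signal with $\lambda(z)=\lambda^*$ produces $p^*$.

*Proof:* (a) The conjugate of $h$ has domain $\mathcal W$ and equals

$$h^*(w)=\min\Big\{\tfrac12\|\phi\|^2:\ \phi\in[-1,1]^{\mathcal U},\ \sum_u\phi_uu=w\Big\}. \tag{8}$$

The optimality conditions of (8) are feasibility and $\phi_u=\operatorname{sat}(u\cdot\nu)$ for some $\nu$. Hence $\nabla h(\nu)=w$ is solvable, and all its solutions give the same $\phi$.

The tangent cone of a polytope at a point $p$ is generated by signed edge directions. Indeed, it is the tangent cone at a vertex of the smallest face containing $p$, plus the direction space of that face. So $p=\Pi_{K_\theta}(2\rho_\theta\nu)$ holds exactly when

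$$u\cdot\nu\le\frac{u\cdot p}{2\rho_\theta}$$

for each such generator $u\in\pm\mathcal U$. The right side lies in $[-\frac12,\frac12]$, so the inequality depends on $\nu$ only through $\operatorname{sat}(u\cdot\nu)$. The response therefore depends only on $\phi$. Its graph is given by a first-order formula.

The map $\nabla h$ is affine on each of finitely many closed polyhedra that cover $\mathbb R^T$. Their images cover $\mathcal W$. By Hoffman's bound [18], two points in one image have preimages whose distance is at most a constant times theirs. Since projections are nonexpansive, the Lipschitz bound holds on each image. Subdividing a segment extends it to $\mathcal W$, and $w(z)$ is nonexpansive.

(b) Write $\lambda=\lambda(z)$. The point $w(z)$ maximizes $\lambda\cdot w$ over $\mathcal W$, so $\phi_u=\operatorname{sign}(u\cdot\lambda)$ whenever $u\cdot\lambda\ne0$. Thus $\nu+\tau\lambda$ gives the same $\phi$ for every $\tau\ge0$. By (a), the response is $\Pi_{K_\theta}(2\rho_\theta(\nu+\tau\lambda))$ for all such $\tau$. Letting $\tau\to\infty$ in the variational inequality of this projection shows that it maximizes $\lambda\cdot p$.

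(c) A balance multiplier in the problem defining $p^*$ gives a vector $\nu$ with $p_i^*=\Pi_{F_i(\lambda^*)}(2\rho_i\nu)$ for all cost-free devices. At $p_i^*$, the normal cone of $F_i(\lambda^*)$ is the normal cone of $K_i$ plus $\mathbb R\lambda^*$. The normal cone of $K_i$ also contains $\lambda^*$. Therefore

$$p_i^*=\Pi_{K_i}(2\rho_i\nu^*),\qquad\nu^*=\nu+\tau\lambda^*,$$

for all large $\tau$. For large $\tau$, the point $w^*=\nabla h(\nu^*)$ also maximizes $\lambda^*\cdot w$ over $\mathcal W$. The signal $z=\lambda^*+w^*$ then decodes to $\lambda^*$ and $w^*$. ∎

*Proof of Theorem 2:* Lemma 4 gives $1\Rightarrow4$. Statement 4 implies statement 3. It also implies statement 2, because (4) is at least $T$.

For $2\Rightarrow1$, note that $\{\lambda:I(\lambda)\ne\{0\}\}$ contains an open piece of $u^\perp$ for each edge direction $u$. A nonzero polynomial cannot vanish on infinitely many hyperplanes. If there are infinitely many directions, this set therefore has dimension $T$, and (4) gives $d(\mathcal C)\ge T+1$.

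For $3\Rightarrow1$, fix a countable base of open subsets of $Z$ and put $\lambda^R(z)=r(G_R,z)-R\mathbf 1$. Soundness for the fleet $(G_R,\theta)$ gives

$$r(\theta,z)\in F_\theta(\lambda^R(z))\quad\text{whenever }\|\lambda^R(z)\|_\infty<R. \tag{9}$$

Take an edge of $K_\theta$ with direction $u$, a price $\lambda$ that exposes it, and $R>\|\lambda\|_\infty$. Let the demand be $\lambda+R\mathbf 1$ plus the midpoint of the edge. Exactness gives a signal $z$ at which $\lambda^R(z)=\lambda$ and $r(\theta,z)$ is that midpoint.

At prices near $\lambda$, the best-response set is the edge or one of its endpoints. At signals near $z$, continuity keeps the response away from the endpoints. By (9), $u\cdot\lambda^R$ vanishes on some basic neighborhood $O$ of $z$. Thus

$$\lambda\in V(R,O):=\operatorname{span}\lambda^R(O)\subseteq u^\perp.$$

The prices exposing the edge form an open subset of $u^\perp$, which countably many proper subspaces cannot cover. Hence $u^\perp=V(R,O)$ for some $R$ and $O$. The set of edge directions is therefore countable. Being semialgebraic, it is finite. ∎

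The signal for rule (7) can be found without a coordinator. Let $L=[\ell_{iv}]$ be the Laplacian of a connected undirected communication graph, with largest eigenvalue $\mu_{\max}$. Agent $i$ knows a share $D^i$ of the demand, where $\sum_iD^i=D$.

> **Algorithm 1** Single-stage coordination
>
> 1. Each agent $i$ chooses any $z_i(0)\in\mathbb R^T$.
> 2. For $k=0,1,\dots$, each agent computes $p_i(k)=r(\theta_i,z_i(k))$ from (6) and (7), and sets
> $$z_i(k+1)=z_i(k)-\beta\sum_v\ell_{iv}z_v(k)-\alpha_k\big(p_i(k)-D^i\big).$$

This is the update of [1] with a different response rule. The only state of an agent is one vector in $\mathbb R^T$.

**Theorem 3:** Consider a feasible instance of generators and cost-free polytopes whose edge directions belong to a common finite set $\mathcal U$. Suppose that

$$0<\beta<2/\mu_{\max},\qquad\alpha_k>0,\qquad\sum_k\alpha_k=\infty,\qquad\sum_k\alpha_k^2<\infty.$$

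Then Algorithm 1 satisfies $p_i(k)\to p_i^*$ for every device.

The proof is in Appendix A. The storage iterates converge without averaging, and the limit is optimal for the original costs.

### C. General Convex Devices

By Theorem 1, polyhedral devices never need more than $2T$ numbers. Curved feasible sets can need many more.

**Theorem 4:** Every class satisfies $d(\mathcal C)\le T(T+1)/2+1$. Equality holds for the class consisting of the generators and the devices that have a linear cost on the unit ball of a linear subspace.

*Proof:* Lift each device to

$$\hat K_\theta=\{(p,y):\ p\in K_\theta,\ C_\theta(p)\le y\le\max C_\theta\}\subset\mathbb R^{T+1}.$$

A signal consists of orthonormal vectors $\nu_1,\dots,\nu_j$, with $1\le j\le T+1$, and a vector $\xi$ in their orthogonal complement $V_j$. A device maximizes $\nu_1,\dots,\nu_j$ successively over $\hat K_\theta$, obtaining a set $\hat F_\theta$. It injects the first $T$ coordinates of $\Pi_{\hat F_\theta}(\xi)$. This rule is semialgebraic.

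For a feasible instance, let $X$ be the pair consisting of $D$ and the optimal cost. Every decomposition of $X$ in $Q_0=\sum_i\hat K_i$ gives an optimal dispatch.

Suppose $\nu_1,\dots,\nu_j$ have been chosen, and that their set $Q_j$ of successive maximizers in $Q_0$ contains $X$. Stop if $X$ is interior to $Q_j$ relative to $X+V_j$. Otherwise, choose a unit vector $\nu_{j+1}\in V_j$ that supports $Q_j$ at $X$. Since $X$ is not interior to $Q_0$, this process stops with $1\le j\le T+1$. At that point $Q_j=\sum_i\hat F_i$.

By the stopping condition, the differentiable convex function

$$f(\xi)=\sum_i\max_{x\in\hat F_i}\big(\xi\cdot x-\tfrac12\|x\|^2\big)-\xi\cdot X$$

is coercive on $V_j$. At its minimizer over $V_j$, the gradient $\sum_i\Pi_{\hat F_i}(\xi)-X$ is orthogonal to $V_j$. It also belongs to $V_j$, so it vanishes. The scheme is therefore exact.

With $m=T+1-j$, the signals of length $j$ have dimension

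$$\sum_{l=1}^j(T+1-l)+m=\frac{T(T+1)}2+\frac{m(3-m)}2\le\frac{T(T+1)}2+1.$$

For the lower bound, choose $\lambda\in(0,1)^T$, an orthonormal basis $\nu_1,\dots,\nu_T$ of $\mathbb R^T$, and $\phi\in(0,1)$. The fleet consists of $G_0$ and devices $l=1,\dots,T$. Device $l$ has cost $\lambda\cdot p$ on the unit ball of $\{\nu_1,\dots,\nu_{l-1}\}^\perp$. Set

$$D=\lambda+\nu_1+\dots+\nu_{T-1}+\phi\nu_T.$$

The price $\lambda$ is optimal, so $G_0$ produces $\lambda$. Among the other devices, only device 1 can inject along $\nu_1$, which forces $p_1=\nu_1$. Inductively, $p_l=\nu_l$ for $l<T$, and $p_T=\phi\nu_T$.

Now decode a signal that solves this instance. The response of $G_0$ gives $\lambda$, which determines device 1. Its response gives $\nu_1$, which determines device 2, and so on. The last response gives $\phi$ and $\nu_T$. This is a regular map from a subset of $Z$ onto a set of dimension $T+T(T-1)/2+1$. ∎

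### D. Signals of Finite Precision

A vanishing artificial cost approaches the optimum with only $T$ numbers, but these must be increasingly precise. We now count bits and drop every regularity requirement.

Choose units in which imbalance has unit penalty, and put

$$J(p)=\sum_iC_i(p_i)+\Big\|\sum_ip_i-D\Big\|.$$

The *excess* of a dispatch is $J(p)-\min J$, with the minimum over $\prod_iK_i$. A fleet is *normalized* if $\sum_i1/(2a_i)\le1$ over its generators and $\sum_i\rho_i\le1$ over its other devices.

Let $N(\epsilon)$ be the least size of a signal set for which some response rule achieves excess at most $\epsilon$ for every normalized fleet and every demand. The signal may depend on the entire instance.

**Theorem 5:** Fix $T\ge2$. As $\epsilon\to0$, $N(\epsilon)$ is within constant factors of

(a) $\epsilon^{-T}$, for generators and storage with efficiencies in a fixed finite set $H$;

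(b) $\epsilon^{-(2T-1)}$, for generators and storage with arbitrary efficiencies;

(c) $\epsilon^{-2T}$, for generators and arbitrary convex devices.

The constants depend only on $T$ and, in (a), on $H$.

The proof is in Appendix B. In a deterministic interactive protocol, the downlink transcript can be taken as the signal. The lower bounds thus hold even with unlimited uplink communication and local memory.

**Remark 1:** The lower bounds in Corollary 1 and Theorem 5(b) use positive prices and no binding ramp limits. By Lemma 2, the optimal dispatches in those instances never charge and discharge a device simultaneously. Both bounds therefore also hold for the physical, nonconvex problem $\mathbf P$ of [1].

## V. CASE STUDIES

The following examples are analytical.

Let $T=2$ and $D=(2,3)$. Take one generator with cost $\|p\|^2/2$ and wide limits, and one lossless device with injections $(-\phi,\phi)$, where $|\phi|\le1$. The optimum has $\phi=1/2$ and price $\lambda^*=(2.5,2.5)$. At this price, the device is indifferent among all its schedules. An artificial cost $\epsilon\|p\|^2/2$ resolves the tie but gives $\phi=1/(2+2\epsilon)$.

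For rule (7), take $\mathcal U=\{u\}$ with $u=(-1,1)/\sqrt2$. The rule becomes

$$\lambda(z)=z-\operatorname{sat}(u\cdot z)\,u,\qquad\phi=\operatorname{sat}(2u\cdot z).$$

The signal $z=\lambda^*+u/4$ produces the exact optimum.

Now replace the device by $B(g,1)$, with $g$ private. When it is partly used, the price is $(\lambda_1,g\lambda_1)$ and its injection is $(-g\phi,\phi)$. The three quantities $\lambda_1$, $g$, and $\phi$ vary independently, and the responses reveal all of them. Two numbers no longer suffice.

Table I lists the dimensions for the 24-hour horizon of [1].

**TABLE I. SIGNAL DIMENSION FOR $T=24$**

| Devices besides generators | Dimension |
|---|---|
| Storage with listed efficiencies | 24 |
| Storage with up to two private efficiencies | 26 |
| Storage with arbitrary efficiencies | 47 |
| Worst semialgebraic convex class | 301 |

## VI. CONCLUSIONS

For generators and convex lossy storage, the need for a second price comes from private efficiencies. With a public finite list of efficiencies, one vector and one iteration coordinate the fleet exactly. Without such a list, regular schemes need $2T-1$ numbers, and no exact scheme is both sound and continuous. The same exponent $2T-1$ governs the number of bits for normalized fleets under arbitrary rules. Convergence rates for Algorithm 1 and signal dimensions under line constraints remain open.

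## APPENDIX A
## PROOF OF THEOREM 3

Let $\bar z_k$ be the average of the $z_i(k)$, and put $P(z)=\sum_ir(\theta_i,z)$. The first two steps adapt the argument of [1]. The third proves convergence of the storage schedules.

*Step 1: Consensus.* The matrix $I-\beta L$ contracts the orthogonal complement of $\mathbf 1$ by some factor $\bar\mu<1$, and all responses are bounded. For some constant $c_1$,

$$\max_i\|z_i(k)-\bar z_k\|\le c_1\Big(\bar\mu^k+\sum_{j<k}\alpha_j\bar\mu^{k-1-j}\Big).$$

The right side is square summable. Since the responses are Lipschitz,

$$\bar z_{k+1}=\bar z_k+\frac{\alpha_k}{n}\big(D-P(\bar z_k)+\xi_k\big), \tag{10}$$

where $\xi_k\to0$ and $\sum_k\alpha_k\|\xi_k\|<\infty$.

*Step 2: The price converges.* For an optimal price $\lambda^*$, define

$$V(z)=\tfrac12\|\lambda(z)-\lambda^*\|^2+\max_{w\in\mathcal W}\lambda^*\cdot w-\lambda^*\cdot w(z).$$

This function is nonnegative and coercive. Up to a constant, it equals $\frac12\operatorname{dist}(z,\mathcal W)^2-\lambda^*\cdot z$. Its gradient is therefore $\lambda(z)-\lambda^*$, which is 1-Lipschitz and has norm at most $1+V(z)$.

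Put

$$\delta(z)=(\lambda(z)-\lambda^*)\cdot(P(z)-D).$$

By Lemma 4(b), $\delta(z)$ is the total regret of the responses at $\lambda^*$, plus the total regret of $p^*$ at $\lambda(z)$. Hence $\delta(z)\ge0$, and $\delta(z)=0$ implies that $\lambda(z)$ is an optimal price.

Equation (10) gives

$$V(\bar z_{k+1})\le(1+\alpha_k\|\xi_k\|)V(\bar z_k)-\frac{\alpha_k}{n}\delta(\bar z_k)+\alpha_k\|\xi_k\|+c_2\alpha_k^2.$$

We use the following fact [1, Lemma 1]. If nonnegative sequences satisfy $v_{k+1}\le(1+b_k)v_k-u_k+c_k$ with $b_k$ and $c_k$ summable, then $v_k$ converges and $u_k$ is summable.

Thus $V(\bar z_k)$ converges for every optimal $\lambda^*$, the sequence $\bar z_k$ is bounded, and $\sum_k\alpha_k\delta(\bar z_k)<\infty$. Some limit point $z^\infty$ has $\delta(z^\infty)=0$, so $\lambda^\infty=\lambda(z^\infty)$ is optimal.

Now choose $\lambda^*=\lambda^\infty$ in $V$. Then $V(z^\infty)=0$, so $V(\bar z_k)\to0$ and $\lambda(\bar z_k)\to\lambda^\infty$. In particular, the generator outputs converge to their optimal values.

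*Step 3: The cost-free schedules converge.* Let $z^0$ be any limit point of $\bar z_k$. Interpolate (10) linearly, with time steps $\alpha_k/n$, and shift time along a subsequence converging to $z^0$. By the Arzelà–Ascoli theorem, a further subsequence converges locally uniformly to a solution of

$$\dot z=D-P(z),\qquad z(0)=z^0,$$

defined for all real times $\tau$. By Step 2, $\lambda(z(\tau))=\lambda^\infty$ throughout. Thus $w(\tau)=z(\tau)-\lambda^\infty$ stays in $\mathcal W$ and satisfies

$$\dot w=\sum_i(p_i^*-p_i(\tau)),\qquad p_i(\tau)=\Pi_{K_i}(2\rho_i\nu(\tau)),\qquad\nabla h(\nu(\tau))=w(\tau).$$

From here on, sums run over the cost-free devices.

Take any $\nu^*$ with $\Pi_{K_i}(2\rho_i\nu^*)=p_i^*$ for all these devices. One exists by Lemma 4(c). Define

$$\Phi(w)=h(\nu^*)+h^*(w)-\nu^*\cdot w.$$

By Fenchel's inequality, $\Phi\ge0$, with equality at $w=\nabla h(\nu^*)$. By (8), $\Phi$ is continuous and piecewise quadratic on $\mathcal W$, hence Lipschitz there.

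We have $\nu(\tau)\in\partial h^*(w(\tau))$. Wherever $h^*(w(\tau))$ is differentiable in $\tau$, the subgradient inequality in both time directions shows that its derivative is $\nu\cdot\dot w$. Since projections are firmly nonexpansive, almost everywhere

$$\frac{d}{d\tau}\Phi(w(\tau))=-\sum_i(\nu-\nu^*)\cdot(p_i-p_i^*)\le-\sum_i\frac{\|p_i-p_i^*\|^2}{2\rho_i}. \tag{11}$$

As $\Phi$ is bounded, the last sum is integrable over $\mathbb R$. There are therefore times $\tau_j\to-\infty$ with $p_i(\tau_j)\to p_i^*$ for all $i$, and with $w(\tau_j)$ converging to some $w^-$. By continuity, the responses at $w^-$ are the $p_i^*$. We may thus choose $\nu^*$ with $\nabla h(\nu^*)=w^-$.

For this choice, $\Phi(w(\tau))$ is nonnegative, is nonincreasing, and tends to zero along $\tau_j\to-\infty$. It is identically zero. By (11) and continuity, $p_i(0)=p_i^*$.

Every limit point of $\bar z_k$ therefore produces $p^*$. Boundedness and Step 1 give $p_i(k)\to p_i^*$. ∎

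## APPENDIX B
## PROOF OF THEOREM 5

It suffices to achieve excess $O(\epsilon)$ and rescale $\epsilon$.

*Upper bound in (a).* Write $J(p)$ as the maximum of $\sum_iC_i(p_i)+y\cdot(D-\sum_ip_i)$ over $\|y\|\le1$. A saddle point gives a minimizer $\bar p$ of $J$ that consists of best responses to some $\bar y$ with $\|\bar y\|\le1$.

Apply Lemma 4(c) to the demand $\sum_i\bar p_i$. It gives a signal in the bounded set $\mathcal W+\{y:\|y\|\le1\}$ whose responses minimize $J$.

Round this signal to an $\epsilon$-net of that set. By normalization and Lemma 4(a), the responses move by $O(\epsilon)$ in total. The new responses are best responses to a bounded price, so the cost rises by $O(\epsilon)$. The net has $O(\epsilon^{-T})$ points.

*Upper bounds in (b) and (c).* We use regularized multipliers, as in [9]. At a signal $y$ with $\|y\|\le1$, generators play their best responses. Every other device maximizes

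$$y\cdot p-C_i(p)-\frac{\epsilon}{2\rho_i}\|p\|^2.$$

The added terms total at most $\epsilon/2$. A saddle point of the regularized problem therefore gives a signal $\bar y$ whose responses $\bar p$ have excess at most $\epsilon/2$.

For the responses $p$ to another signal $y$, local optimality gives

$$\sum_iC_i(p_i)\le\sum_iC_i(\bar p_i)+y\cdot\sum_i(p_i-\bar p_i)+\epsilon/2.$$

Their excess is thus at most $\epsilon+2\sum_i\|p_i-\bar p_i\|$. Regularized responses are Lipschitz with constant $\rho_i/\epsilon$, so an $\epsilon^2$-net of the unit ball proves the bound in (c).

In (b), the storage response is $\Pi_{K_i}(\rho_iy/\epsilon)$, and radial rounding can be coarser. Let $x=\Pi_K(v)$ and $\tilde x=\Pi_K(\tau v)$ with $\tau\ge1$. The two variational inequalities give $(\tilde x-\tau x)\cdot(\tilde x-x)\le0$, and hence

$$\|\tilde x-x\|\le(\tau-1)\|x\|. \tag{12}$$

Use the origin, together with $\epsilon^2$-nets on the spheres of radii $(1+\epsilon)^{-l}\ge\epsilon^2/2$, for $l\ge0$. If $\|\bar y\|\le\epsilon^2$, round it to the origin. Otherwise, shrink it to the next sphere and round it on that sphere. By (12) and normalization, the responses move by $O(\epsilon)$ in total. Since $T\ge2$, the number of signals is

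$$O\Big(\sum_{l\ge0}\big((1+\epsilon)^{-l}/\epsilon^2\big)^{T-1}\Big)=O(\epsilon^{-(2T-1)}).$$

*A bound on the excess.* If $\lambda$ is an optimal price with $\|\lambda\|\le1/2$, expanding $J$ gives

$$J(p)-\min J\ \ge\ \sum_i\operatorname{regret}_i(p_i,\lambda)+\frac12\Big\|\sum_ip_i-D\Big\|. \tag{13}$$

For a fixed fleet, the demands of this kind that one signal can serve lie in a ball of radius $2\epsilon$. Put $\tau_0=1/(4\sqrt T)$. The fleet consisting of $G_0$ alone, with $D\in(0,\tau_0)^T$, proves the lower bound in (a).

*Lower bound in (b).* We build $\Omega(\epsilon^{-(T-1)})$ fleets that need disjoint sets of $\Omega(\epsilon^{-T})$ signals each. An unrestricted rule could treat each efficiency separately. To prevent this, each fleet contains devices at all distances from its marginal efficiencies, with an inverse-square density.

Put $\kappa=1/(8T^{5/2})$ and $q=\lfloor\kappa\tau_0/(17T\epsilon)\rfloor$. For $1\le j\le T-1$ and $1\le l\le q$, define

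$$g_{j,l}=1+\frac{j-1}{T}+\frac{l}{qT}\in(1,2),\qquad\sigma=\kappa/q^2.$$

Let $m=(m_1,\dots,m_{T-1})$ be a vector of even integers in $[1,q]$. Fleet $m$ consists of $G_0$ and, for every $(j,l)$,

$$\left\lceil\frac{q^2}{(1+|l-m_j|)^2}\right\rceil\ \text{ copies of }B(g_{j,l},\sigma). \tag{14}$$

For each $j$ there are at most $4q^2$ devices, each of rating at most $2T^{3/2}\sigma$. The fleet is therefore normalized.

Consider the prices

$$\lambda=\tau(1,g_{1,m_1},\dots,g_{T-1,m_{T-1}}),\qquad\tau_0/2\le\tau\le\tau_0.$$

They are positive, increasing in time, and of norm at most $1/2$. By Lemma 2, there is a vector $s_m$, independent of $\tau$, such that $\lambda$ is optimal for all demands

$$D=\lambda+s_m+\kappa\sum_j\phi_j(e_{j+1}-g_{j,m_j}e_1),\qquad\phi\in[0,1]^{T-1}. \tag{15}$$

The vectors multiplying $\tau$ and the $\kappa\phi_j$ have determinant $1+\sum_jg_{j,m_j}^2$. The demands (15) thus fill a set of volume at least $\tau_0\kappa^{T-1}/2$. By (13), fleet $m$ needs $\Omega(\epsilon^{-T})$ signals to serve them.

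Suppose that one signal serves such a demand for each of two different fleets $m$ and $\tilde m$. After exchanging them if necessary, some $j$ has $\tilde m_j-m_j=W\ge2$, with $W$ even. By (14), both fleets contain at least $q^2/W^2$ copies of each type $(j,l)$ with $m_j<l<\tilde m_j$.

Such a device has the same response in both fleets. Fix internal variables for that response, and write $p_{j+1}^+=\sigma\psi$ with $\psi\in[0,1]$. By (3), its regrets in the two instances sum to at least

$$\frac{\sigma\tau_0}{2qT}\big[(l-m_j)\psi+(\tilde m_j-l)(1-\psi)\big]\ \ge\ \frac{\sigma\tau_0}{2qT}\min\{l-m_j,\tilde m_j-l\}.$$

These minima sum over $l$ to $W^2/4$. By (13), the two excesses sum to at least

$$\frac{q^2}{W^2}\cdot\frac{\sigma\tau_0}{2qT}\cdot\frac{W^2}{4}=\frac{\kappa\tau_0}{8qT}>2\epsilon,$$

a contradiction. The $\lfloor q/2\rfloor^{T-1}$ fleets therefore use disjoint signal sets, and $N(\epsilon)=\Omega(\epsilon^{-(2T-1)})$.

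*Lower bound in (c).* Keep $\kappa$, $q$, and $\sigma$, and let $j$ range over all $T$ periods. Type $(j,l)$ now supplies any amount in $[0,\sigma]$ in period $j$, at unit cost $\tau_0l/q$. Use the multiplicities (14), with no generator.

Fleet $m$ is normalized, and the price $\lambda_j=\tau_0m_j/q$ is optimal on a cube of demands of side $\kappa$. Each fleet therefore needs $\Omega(\epsilon^{-T})$ signals.

For two fleets sharing a signal, an intermediate device has total regret at least $(\sigma\tau_0/q)\min\{l-m_j,\tilde m_j-l\}$. Summing as before gives total excess at least $\kappa\tau_0/(4q)>2\epsilon$. There are $\lfloor q/2\rfloor^T$ fleets, so $N(\epsilon)=\Omega(\epsilon^{-2T})$. ∎

## REFERENCES

[1] D. Wu, T. Yang, A. A. Stoorvogel, and J. Stoustrup, "Distributed optimal coordination for distributed energy resources in power systems," *IEEE Trans. Autom. Sci. Eng.*, vol. 14, no. 2, 2017.

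[2] G. Hug, S. Kar, and C. Wu, "Consensus + innovations approach for distributed multiagent coordination in a microgrid," *IEEE Trans. Smart Grid*, vol. 6, no. 4, pp. 1893–1903, 2015.

[3] J. Lee, R. Henriquez-Auba, B. K. Poolla, and D. S. Callaway, "Pricing and energy trading in peer-to-peer zero marginal-cost microgrids," arXiv:2103.13530, 2021.

[4] G. B. Dantzig and P. Wolfe, "Decomposition principle for linear programs," *Oper. Res.*, vol. 8, no. 1, 1960.

[5] W. J. Baumol and T. Fabian, "Decomposition, pricing for decentralization and external economies," *Manage. Sci.*, vol. 11, no. 1, 1964.

[6] P. Jennergren, "Decentralization on the basis of price schedules in linear decomposable resource-allocation problems," *J. Financ. Quant. Anal.*, vol. 7, no. 1, 1972.

[7] K. Mount and S. Reiter, "The informational size of message spaces," *J. Econ. Theory*, vol. 8, no. 2, 1974.

[8] L. Hurwicz, "On the dimensional requirements of informationally decentralized Pareto-satisfactory processes," in *Studies in Resource Allocation Processes*. Cambridge Univ. Press, 1977.

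[9] R. Cummings, K. Ligett, J. Radhakrishnan, A. Roth, and Z. S. Wu, "Coordination complexity: Small information coordinating large populations," in *Proc. Innovations in Theoretical Computer Science*, 2016.

[10] S. Magnússon *et al.*, "Distributed resource allocation using one-way communication with applications to power networks," arXiv:1601.07090, 2016.

[11] T.-H. Chang, A. Nedić, and A. Scaglione, "Distributed constrained optimization by consensus-based primal-dual perturbation method," *IEEE Trans. Autom. Control*, vol. 59, no. 6, pp. 1524–1538, 2014.

[12] O. L. Mangasarian and R. R. Meyer, "Nonlinear perturbation of linear programs," *SIAM J. Control Optim.*, vol. 17, no. 6, 1979.

[13] P. Gritzmann and B. Sturmfels, "Minkowski addition of polytopes: Computational complexity and applications to Gröbner bases," *SIAM J. Discrete Math.*, vol. 6, no. 2, 1993.

[14] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Math. J.*, vol. 29, no. 3, 1962.

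[15] J. M. Borwein and H. Wolkowicz, "Regularizing the abstract convex program," *J. Math. Anal. Appl.*, vol. 83, no. 2, 1981.

[16] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge Univ. Press, 1998.

[17] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*. Springer, 1998.

[18] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, no. 4, 1952.
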